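\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Task}{Task}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sine}{\mathrm{Sine}}
\newcommand{\dv}{\operatorname{div}}

\title{On the number of traces needed to change the Dyson index.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many traces an invariant $N\times N$ ensemble needs in order to display the local statistics of a different Dyson index. The construction of Vivo and Majumdar uses all $N$ of them. We allow a regular one-body weight times an arbitrary function of the first $k$ traces. We assume that the spectrum is bounded and has the density and the logarithmic energy of the semicircle law on $[-2,2]$, and we average local statistics over an interval of energies. The threshold at energy $E$ is then $k=(1-E^2/4)N$ to leading order. Above it, every $\Sine_\beta$ process, and the Poisson process, occurs in each symmetry class. Below it, ensembles of different classes cannot share any local limit that has simple points and the semicircle density. In particular, $N-o(N)$ traces are necessary and sufficient to change the index throughout the bulk. The lower bound holds in a range where ordinary universality is false.
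\end{abstract}

\section{Introduction.}

The density of an invariant ensemble of real symmetric, hermitian or quaternion self-dual matrices $\mathcal X$ is a function of the traces $s_l=\Tr\mathcal X^l=\sum_i\lambda_i^l$. The joint probability density (jpd) of its eigenvalues is therefore
\begin{equation}\label{inv}
F(s_1,\dots,s_N)\,\Delta(\lambda)^\beta,\qquad \Delta(\lambda)=\prod_{i<j}|\lambda_i-\lambda_j|,
\end{equation}
with $\beta=1,2,4$ respectively. Vivo and Majumdar \cite{VM} used the fact that $\Delta^2$ is a polynomial in the traces. Putting a power of it into $F$ replaces $\beta$ by a real effective index, and the invariance is kept. They solved the resulting $2\times2$ models and noted that the same formula defines a model of every size.

This interaction depends on all $N$ independent traces. Here we ask how far that number can be reduced when $N$ is large and only the local statistics are to be changed. We answer the question for the semicircle law. It has two halves.

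\subsection{Invariant models with a real index.}

Dumitriu and Edelman \cite{DE} realized the $\beta$-Hermite jpd by tridiagonal matrices. Its bulk limit is the $\Sine_\beta$ process of Valk\'o and Vir\'ag \cite{VV}. Besides \cite{VM}, invariant realizations were obtained from a matrix diffusion by Allez, Bouchaud and Guionnet \cite{ABG}. These constructions reproduce the whole jpd, so they cannot dispense with any trace.

\begin{Task}
Construct an invariant ensemble which has prescribed local statistics in a given energy interval and uses as few traces as possible.
\end{Task}

\subsection{Spectral twinning and universality.}

In \cite{VM}, ensembles of different symmetry classes with the same spectrum are said to be \emph{twinned}, and understanding this phenomenon is left as an open problem. For smooth weights, twinning is excluded by universality theorems. These cover one-body potentials \cite{BEY} and classes of smooth pair interactions \cite{GV,Ven}. The last two papers are the closest results we know for densities like \eqref{inv}. More recently, $\Sine_\beta$ has been described and then characterized by its Gibbs property \cite{DHLM,CL}.

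An arbitrary function of $\alpha N$ traces is beyond the reach of these results. It acts on the scale of the level spacing, and it can all but forbid moving a few levels while the others stay fixed. We shall see that it can destroy universality for every $\alpha>0$.

\begin{Task}
Without identifying the local statistics, show that they still determine the symmetry class when fewer traces are used than in Task 1.
\end{Task}

\subsection{Plan of the paper.}

Section \ref{model} gives the definitions and the results. Sections \ref{first} and \ref{second} carry out the two tasks. Section \ref{scope} shows that universality fails below the threshold and that our hypothesis on the logarithmic energy is needed. Section \ref{concl} is a summary. The Appendices contain the potential theory and two trace computations.

\section{The model and the main idea.}\label{model}

A \emph{$(\beta,k)$-gas} is a sequence of probability densities on $\R^N$ of the form
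\begin{equation}\label{gas}
P_N(\lambda)=F_N(s_1,\dots,s_k)\;e^{-N\sum_iV_N(\lambda_i)}\,\Delta(\lambda)^\beta .
\end{equation}
Here $\beta\in\R$ is fixed, $k=k_N\le N$, and $F_N\geq0$ is any Borel function. The potentials are $C^1$, and $V_N'$ converges locally uniformly. For $\beta=1,2,4$ this is the jpd of the invariant ensemble with density proportional to
\[
F_N(\Tr\mathcal X,\dots,\Tr\mathcal X^k)\,e^{-N\Tr V_N(\mathcal X)}.
\]
The size $N$ may run through any infinite set of integers.

Write $U^\nu(z)=\int\log|z-x|\,d\nu(x)$ and $I(\nu)=\int U^\nu d\nu$. Let $\sigma(x)=\frac1{2\pi}\sqrt{(4-x^2)_+}$ and $U=U^\sigma$. A sequence of spectra is \emph{semicircular} if, for some constant $K$,
\begin{equation}\label{semi}
\max_i|\lambda_i|\le K,\qquad \frac1N\sum_i\delta_{\lambda_i}\to\sigma,\qquad \frac2{N^2}\log\Delta(\lambda)\to I(\sigma)=-\frac14 .
\end{equation}
For random spectra, the first condition is to hold with probability tending to one, and the limits are in probability. The last condition concerns only the leading order $N^2$. Independent levels satisfy it.

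Let $J\subset(-2,2)$ be an interval, always of positive length. Choose $E$ uniformly in $J$, independently of the spectrum, and put
\[
y_i=N(\lambda_i-E),\qquad \xi_N=\sum_i\delta_{y_i}.
\]
A \emph{local limit on $J$} is a limit in law $(E,\xi)$ of $(E,\xi_N)$, with the vague topology on configurations. It is \emph{regular} if almost surely $\xi$ has no multiple points and $\xi([-R,R])/2R\to\sigma(E)$ as $R\to\infty$. We call it $\Sine_\beta$ if, given $E$, $\xi$ is that process scaled to intensity $\sigma(E)$. By $\Sine_0$ we mean the Poisson process. Finally, set
\[
a_\alpha=2\sqrt{1-\alpha}.
\]

\begin{Theorem}[Construction]\label{upper}
Let $\beta>0$, $0<\alpha<1$ and $\alpha N\le k\le N$. Let $\lambda$ be any semicircular sequence of random spectra whose symmetric jpd is bounded by $e^{o(N^2)}$. Then there is a semicircular $(\beta,k)$-gas $\tilde\lambda$, with $V_N(x)=\beta x^2/4$, which can be coupled to $\lambda$ as follows.
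\begin{enumerate}
\item The first $k$ power sums of $\lambda$ and $\tilde\lambda$ agree.
\item For each compact interval $J\subset\{a_\alpha<|x|<2\}$ there is $\delta>0$ such that, with probability tending to one, all but $o(N)$ levels of $\lambda$ and $\tilde\lambda$ in $J$ are matched in pairs at distance less than $e^{-\delta N}$.
\end{enumerate}
In particular, a local limit of $\lambda$ on such a $J$ is also a local limit of $\tilde\lambda$.
\end{Theorem}

\begin{Theorem}[Lower bound]\label{lower}
Let $0<\alpha<1$ and let $J\subset(-a_\alpha,a_\alpha)$ be an interval. Suppose that a semicircular $(\beta,k)$-gas and a semicircular $(\beta',k')$-gas, with $k,k'\le\alpha N$, have the same regular local limit on $J$. Then $\beta=\beta'$.
\end{Theorem}

To combine the two theorems we need the standard examples. The $\beta$-Hermite jpd is
\[
G_\beta=\frac1{Z}\,e^{\beta N^2\mathcal E/2},\qquad \mathcal E(\lambda)=\frac2{N^2}\log\Delta(\lambda)-\frac1{2N}\sum_i\lambda_i^2 .
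\]
It obeys the semicircle law, $\max_i|\lambda_i|\to2$ in probability, and
\begin{equation}\label{free}
\max\mathcal E\to-\tfrac34,\qquad \frac{2\log Z}{\beta N^2}\to-\tfrac34
\end{equation}
(see \cite[Section 2.6]{AGZ} and \cite[Section III.1]{ST}). Hence it is a semicircular $(\beta,0)$-gas with $G_\beta\le e^{o(N^2)}$. Its local limit is $\Sine_\beta$ \cite{VV}. This limit is regular, since it is simple \cite{DHLM} and its number variance is $O(\log R)$ \cite{NV}.

For $\beta=0$, take independent levels whose density $\varrho_N$ is $\sigma$ convolved with a centred Gaussian of variance $N^{-1/2}$. Then $V_N=-N^{-1}\log\varrho_N$ satisfies $|V_N'(x)|\le(|x|+2)N^{-1/2}$. Since $\varrho_N\le1/\pi$, the variance of $N^{-2}\log\Delta$ is $O(1/N)$. So this is a semicircular $(0,0)$-gas with jpd at most $1$ and Poisson local limit.

\begin{Corollary}\label{cor}
Let $\beta\in\{1,2,4\}$, $\beta'\ge0$ and $\beta'\ne\beta$. Consider the semicircular $(\beta,k)$-gases with local limit $\Sine_{\beta'}$ on an interval $J\subset(-2,2)$. The infimum of $\limsup k_N/N$ over these gases is
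\[
1-\tfrac14\operatorname{dist}(0,J)^2 .
\]
If $0\in J$, such a gas exists for a given sequence $k_N$ if and only if $k_N/N\to1$.
\end{Corollary}

\begin{proof}
If $\alpha$ is below the stated value, a subinterval of $J$ lies in $(-a_\alpha,a_\alpha)$. Theorem \ref{lower}, applied with the example of index $\beta'$, excludes $k_N\le\alpha N$ along any subsequence. For the converse, apply Theorem \ref{upper} to the same example. The gas constructed in Section \ref{first} depends on $k$ but not on $\alpha$. When $k_N/N\to1$ we may therefore let $\alpha\uparrow1$.
\end{proof}

The threshold has a simple origin. By Newton's identities, two characteristic polynomials with the same $s_1,\dots,s_k$ differ by a polynomial of degree less than $N-k$. For $k=\alpha N$, this difference is exponentially negligible outside $B_\alpha=[-a_\alpha,a_\alpha]$, so the traces pin down the levels there. Inside $B_\alpha$ the levels can still move. We shall show that their allowed motions can be read off from the local configuration. Integration by parts along these motions then measures $\beta$.

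The relevant density of constraints and its potential are
\[
\kappa_\alpha(x)=\sigma(x)-\frac1{2\pi}\sqrt{(a_\alpha^2-x^2)_+},\qquad g_\alpha=U^{\kappa_\alpha}-U^{\kappa_\alpha}(0).
\]
The measure $\kappa_\alpha$ has mass $\alpha$. It is a constrained equilibrium measure in the sense of Rakhmanov \cite{Rak} and Dragnev--Saff \cite{DS}. Kuijlaars \cite{Kui} used such measures to decide which eigenvalues the Lanczos method finds, and Theorem \ref{upper} is close in spirit to his result. Recovering the largest root from the top coefficients is studied in \cite{AOSS}. An energy condition like the one in \eqref{semi} appears in \cite{Bec}. The next two lemmas are standard in that subject and are proved in Appendix \ref{pot}.

\begin{Lemma}\label{eq}
Let $0<\alpha<1$.
\begin{enumerate}
\item[(a)] The function $g_\alpha$ is continuous on $\C$, zero on $B_\alpha$ and positive on $\R\setminus B_\alpha$. If $|E|<a_\alpha$, then $g_\alpha(x+i\eta)/\eta\to\pi\kappa_\alpha(E)$ as $x\to E$ and $\eta\downarrow0$.
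\item[(b)] Among measures $0\le\nu\le\sigma$ of mass $\alpha$, the unique maximizer of $I$ is $\kappa_\alpha$.
\item[(c)] If a polynomial $q$ of degree at most $(1-\alpha)N$ satisfies $|q|\le Ce^{NU}$ on $B_\alpha$, then $|q|\le Ce^{N(U-g_\alpha)}$ on $\C$, with the same $C$.
\end{enumerate}
\end{Lemma}

\begin{Lemma}\label{sc}
Take a deterministic semicircular sequence and put $p(z)=\prod_i(z-\lambda_i)$.
\begin{enumerate}
\item[(a)] $N^{-1}\log|p|\le U+o(1)$ locally uniformly in $\C$, and $N^{-1}\log|p|\to U$ locally uniformly in $\C\setminus\R$.
\item[(b)] $\lim_{\epsilon\downarrow0}\limsup_NN^{-2}\sum_{i\ne j}\log_+(\epsilon/|\lambda_i-\lambda_j|)=0$.
\item[(c)] $N^{-1}\sum_i\big|N^{-1}\log|p'(\lambda_i)|-U(\lambda_i)\big|\to0$.
\end{enumerate}
\end{Lemma}

\section{First Task: resampling at fixed traces.}\label{first}

We prove Theorem \ref{upper}. Write the jpd of $\lambda$ as $fG_\beta$, and define
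\begin{equation}\label{resample}
F_N(s_1,\dots,s_k)=\Ex_{G_\beta}[\,f\mid s_1,\dots,s_k\,].
\end{equation}
Let $\tilde\lambda$ have the jpd $F_NG_\beta$. This is a $(\beta,k)$-gas. The vector $(s_1,\dots,s_k)$ has the same law for $\lambda$ and $\tilde\lambda$, so we can couple them to make it equal.

\subsection{Global properties.}

Every fixed moment of $\tilde\lambda$ eventually equals that of $\lambda$, so $\tilde\lambda$ obeys the semicircle law. Equality of $s_{2l}$ for $l=\lfloor k/2\rfloor$ gives $\max|\tilde\lambda_i|\le N^{1/2l}K\le K+1$ with probability tending to one.

It remains to check the energy. On an event $\Omega$ of probability $1-o(1)$ for $\lambda$, we have $\mathcal E\ge-\frac34-o(1)$. By \eqref{free}, $f\le e^{o(N^2)}$ on $\Omega$. Split $f=f1_\Omega+f1_{\Omega^c}$ in \eqref{resample}. This bounds the law of $\tilde\lambda$ by $e^{o(N^2)}G_\beta$ plus a measure of mass $o(1)$. For $\epsilon>0$, the $G_\beta$-probability of
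\[
\{\mathcal E<-\tfrac34-\epsilon\}\cap[-K-1,K+1]^N
\]
is at most $e^{-\beta\epsilon N^2/2+o(N^2)}$. Hence $\mathcal E(\tilde\lambda)\to-\frac34$ in probability. Since $s_2/N\to1$, the gas is semicircular.

\subsection{Matching the levels.}

We may now argue with deterministic semicircular sequences. Let $p,\tilde p$ be their characteristic polynomials. The difference $q=\tilde p-p$ has degree less than $(1-\alpha)N$. By Lemma \ref{sc}(a), $|q|\le e^{N(U+o(1))}$ on $B_\alpha$. Choose $\delta>0$ with $g_\alpha\ge4\delta$ in a complex neighbourhood of $J$. In that neighbourhood, Lemma \ref{eq}(c) gives
\[
|q|\le e^{N(U-4\delta+o(1))}.
\]

By Lemma \ref{sc}(b,c), all but $o(N)$ of the levels $\lambda_i\in J$ satisfy
\[
\min_{j\ne i}|\lambda_i-\lambda_j|\ge e^{-\delta N/2},\qquad |p'(\lambda_i)|\ge e^{N(U(\lambda_i)-\delta)} .
\]
For such a level and large $N$, on the circle $|z-\lambda_i|=e^{-\delta N}$,
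\[
|p(z)|\ge\big(1-e^{-\delta N/2}\big)^Ne^{N(U(\lambda_i)-2\delta)}>|q(z)|.
\]
By Rouch\'e's theorem, each of these disjoint discs contains exactly one level of $\tilde\lambda$. Both spectra have $N\int_J\sigma+o(N)$ levels in $J$, so only $o(N)$ remain unmatched. For fixed $R$, a uniform $E\in J$ lies within $R/N$ of an unmatched level or of $\partial J$ with probability $o(1)$. The local limits therefore agree. \qed

\section{Second Task: recovering the index.}\label{second}

We prove Theorem \ref{lower}. After shrinking $J$, we may assume that it is a compact subinterval of $(-a_\gamma,a_\gamma)$ for some $\gamma\in(\alpha,1)$. Put
\[
m=\lceil\gamma N\rceil,\qquad\kappa=\kappa_\gamma,\qquad g=g_\gamma,\qquad\omega(y)=(1+y^2)^{-1}.
\]
Then $0<\kappa<\sigma$ on $J$. Take one constant $K\ge3$ in \eqref{semi} for both gases. We work in the coordinates $y_1<\dots<y_N$, and write $\partial_j=\partial/\partial y_j$ and $\partial_v=\sum_jv_j\partial_j$.

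\subsection{Displacements that preserve the traces.}

Define
\[
\A_m=\Big\{u\in\R^N:\ \sum_iu_if(y_i)=0\text{ for all polynomials with }\deg f<m\Big\}.
\]
The flow of a vector field with values in $\A_k$ preserves $s_1,\dots,s_k$. Expansion at infinity shows that $u\in\A_m$ exactly when
\begin{equation}\label{cauchy}
\sum_i\frac{u_i}{\zeta-y_i}=\frac{q(\zeta)}{\prod_i(\zeta-y_i)},\qquad\deg q<N-m .
\end{equation}
We also put
\[
h_j(u)=\sum_{i\ne j}\frac{u_i}{y_j-y_i},\qquad
\Lambda(u)=\partial_u\log\Delta=\sum_{i<j}\frac{u_i-u_j}{y_i-y_j}=-\sum_jh_j(u).
\]
The following Dyson--Schwinger identity does not involve $F_N$.

\begin{Lemma}\label{ibp}
Fix $N$ and $E$. Let $v$ be a smooth field with values in $\A_k$ such that $|v_i|\le C\min(1,|y_i-y_j|)$ for all $j\neq i$. Suppose that
\[
D(v)=\dv v+\beta\Lambda(v)-\sum_iv_iV_N'(\lambda_i)
\]
is bounded. Then $\Ex D(v)=0$ under \eqref{gas}.
\end{Lemma}

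\begin{proof}
The bound on $v$ prevents collisions and escape in finite time. Its flow $\Theta_t$ is thus a diffeomorphism of the ordered chamber. As $F_N$ is constant on orbits,
\[
P_N(\Theta_ty)\det\nabla\Theta_t(y)=P_N(y)\exp\int_0^tD(v)(\Theta_sy)\,ds .
\]
The integral of the left side does not depend on $t$. Differentiate the integral of the right side at $t=0$, using dominated convergence.
\end{proof}

We next describe how $\A_m$ changes with $y$. Keeping $q$ fixed in \eqref{cauchy} gives $u_i=q(y_i)/\prod_{l\ne i}(y_i-y_l)$. These fields satisfy $\partial_ju=\Gamma_ju$, where
\[
(\Gamma_ju)_i=\frac{u_i}{y_i-y_j}\quad(i\ne j),\qquad(\Gamma_ju)_j=h_j(u).
\]
The second formula follows from the first and from $\sum_iu_i=0$. Since these fields span $\A_m$, every smooth field $u$ with values in $\A_m$ obeys
\begin{equation}\label{conn}
\partial_ju-\Gamma_ju\in\A_m .
\end{equation}

For a polynomial $L$ of degree $d\le m$, write $L_i=L(y_i)$, $L_i'=L'(y_i)$ and $Lu=(L_iu_i)_i$. If $u\in\A_m$, then $Lu\in\A_{m-d}$. Testing $u$ against $(L(y)-L_j)/(y-y_j)$ gives
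\begin{equation}\label{leib}
h_j(Lu)=L_jh_j(u)+L_j'u_j .
\end{equation}
The next identity will prevent $\Lambda$ from vanishing on all localized displacements.

\begin{Lemma}\label{secondvar}
Let $u$ be a smooth field with values in $\A_m$, and let $3\deg L\le m$. Put
\[
u^{(\ell)}=\sum_jL_j^\ell u_j\,(\partial_ju-\Gamma_ju)\in\A_m .
\]
Then
\begin{equation}\label{key}
\partial_{L^2u}\Lambda(L^2u)-\partial_{Lu}\Lambda(L^3u)
=\frac12\sum_i(u_iL_iL_i')^2+\Lambda(L^2u^{(2)})-\Lambda(L^3u^{(1)}).
\end{equation}
\end{Lemma}

\begin{proof}
Let $v=L^\ell u$ and $\hat v=L^{4-\ell}u$, with $\ell=1,2$. Then
\begin{equation}\label{dLambda}
\partial_v\Lambda(\hat v)=-\sum_{i<j}\frac{(v_i-v_j)(\hat v_i-\hat v_j)}{(y_i-y_j)^2}+\Lambda(\partial_v\hat v).
\end{equation}
We have $(\sum_jv_j\Gamma_ju)_i=u_ih_i(v)+v_ih_i(u)$. With \eqref{leib} this gives
\[
(\partial_v\hat v)_i=(L^4)_i'\,u_i^2+2L_i^4u_ih_i(u)+L_i^{4-\ell}u_i^{(\ell)} .
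\]
The first two terms do not depend on $\ell$, so they cancel in \eqref{key}. The double sums in \eqref{dLambda} contribute
\[
-\sum_{i<j}u_iu_j\,L_iL_j\Big(\frac{L_i-L_j}{y_i-y_j}\Big)^2 .
\]
The kernel here is a polynomial of degree less than $m$ in $y_i$. Hence the sum over all pairs $(i,j)$, including the diagonal, is zero. The displayed expression therefore equals $\frac12\sum_i(u_iL_iL_i')^2$.
\end{proof}

\subsection{A weighted projection.}

Some levels may be extremely close together. To keep these almost at rest we use the weights
\[
w_i=\Big(1+\sum_{j\ne i}(y_i-y_j)^{-2}\Big)^{-1},\qquad W=\operatorname{diag}(w_i).
\]
For $j\ne i$ we have $w_i\le(y_i-y_j)^2\omega(y_i-y_j)\le\min(1,|y_i-y_j|)$. Thus any unit interval carries total weight at most $2$. Let $t_j$ be the vector with entries $w_i/(y_j-y_i)$ for $i\neq j$, and $0$ for $i=j$. With an absolute constant $C$,
\begin{equation}\label{carleson}
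\sup_{x\in\R}\sum_iw_i\,\omega(y_i-x)\le C,\qquad\|t_j\|\le C,\qquad h_j(Wc)=\langle t_j,c\rangle .
\end{equation}
Direct differentiation gives
\[
\partial_j\log w_i=\frac{2w_i}{(y_j-y_i)^3}\quad(i\ne j),\qquad\partial_j\log w_j=\sum_{i\ne j}\frac{2w_j}{(y_j-y_i)^3}.
\]
Hence $|w_j\partial_j\log w_i|\le2$ for all $i,j$.

Let $\Pi_N$ be the orthogonal projection onto $H_N=W^{-1}\A_m$. This space has a smooth basis solving $\partial_jc=A_jc$, where $A_j=W^{-1}\Gamma_jW-\partial_j\log W$. Differentiating $\Pi_Nc=c$ and $\Pi_N^2=\Pi_N$ gives
\begin{equation}\label{dPi}
\partial_j\Pi_N=(1-\Pi_N)A_j\Pi_N+\Pi_NA_j^{T}(1-\Pi_N).
\end{equation}
Write $e_j$ for the coordinate vectors. The matrix $w_jA_j$ is $e_jt_j^T$ plus a diagonal matrix with entries
\[
\frac{w_j1_{i\ne j}}{y_i-y_j}-w_j\partial_j\log w_i .
\]
Consequently, uniformly in $N$ and in the configuration,
\begin{equation}\label{Abound}
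\|w_jA_j\|+\|w_j\partial_j\Pi_N\|\le C .
\end{equation}

\subsection{The projection is local.}\label{local}

Consider either gas, and let $(E,\xi)$ be its regular local limit. Shifting $E$ by $t/N$ changes its law by $o(1)$ in total variation. So $\xi$ is stationary given $E$, and by the ergodic theorem its conditional intensity is $\sigma(E)$. Averaging over $E$ gives
\begin{equation}\label{means}
\Ex\,\xi_N([-R,R])\to\frac{2R}{|J|}\int_J\sigma=\Ex\,\xi([-R,R]),\qquad
\Ex\sum_{|y_i|>R}\omega(y_i)\le\frac2{R|J|}.
\end{equation}

By Skorokhod's theorem we may realize the convergence almost surely, as $(E_N,\xi_N)\to(E,\xi)$. When taking limits, we label the points by integers so that $y_0<0\le y_1$, and extend finite vectors by zero to $\ell^2(\mathbb Z)$. The first relation in \eqref{means} shows that $\xi_N([-R,R])$ converges in $L^1$. The second shows that $M_N=\sum_i\omega(y_i^N)$ converges in probability to $M=\sum_i\omega(y_i)$. Along a subsequence, almost surely, the spectra therefore form a semicircular sequence and
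\begin{equation}\label{dom}
y_i^N\to y_i\quad\text{for every }i,\qquad\sum_i|\omega(y_i^N)-\omega(y_i)|\to0 .
\end{equation}
It follows that $w_j^N\to w_j>0$, that $t_j^N\to t_j$ in norm, and that $w_jA_j$ and its transpose converge strongly. The limits are given by the same formulas, applied to $\xi$.

Let $PW$ be the space of $L^2$ functions whose Fourier transform is supported in $[-\pi\kappa(E),\pi\kappa(E)]$. Define
\[
S:PW\to\ell^2(\mathbb Z),\qquad(Sf)_i=w_if(y_i).
\]
This operator is bounded, because
\[
\|Sf\|^2\le2\sum_n\sup_{[n,n+1]}|f|^2\le C(\|f\|^2+\|f'\|^2)\le C'\|f\|^2 .
\]
Let $\Pi$ be the orthogonal projection onto $H=(\operatorname{ran}S)^\perp$. It is real, and it is a measurable function of $(E,\xi)$ alone.

\begin{Proposition}\label{locality}
Along a further subsequence, $\Pi_N\to\Pi$ strongly, almost surely. Moreover $\Pi\ne0$ with positive probability.
\end{Proposition}

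The proof combines a one-sided bound with a count of dimensions. This strategy is familiar from Landau's density theorems \cite{Lan} and from Totik's work on Christoffel functions \cite{Tot}.

\begin{proof}
\emph{Step 1: weak limits lie in $H$.} Let $c^N\in H_N$, with $\|c^N\|\le1$, converge weakly to $c$ along some subsequence. Put
\[
\Phi_N(\zeta)=\sum_i\frac{w_i^Nc_i^N}{\zeta-y_i^N},\qquad\Phi(\zeta)=\sum_i\frac{w_ic_i}{\zeta-y_i}.
\]
For $|\operatorname{Im}\zeta|\ge1$, \eqref{carleson} and \eqref{dom} give $|\Phi_N|\le C_0$ and $\Phi_N\to\Phi$ pointwise.

In the variable $z=E_N+\zeta/N$, \eqref{cauchy} reads $\Phi_N=q(z)/p(z)$ with $\deg q<(1-\gamma)N$. By Lemma \ref{sc}(a),
\[
|q(x+i/N)|\le C_0|p(x+i/N)|\le e^{N(U(x)+o(1))}\qquad(x\in B_\gamma).
\]
Apply Lemma \ref{eq}(c) to $q(\cdot+i/N)$, and divide by $p$ using Lemma \ref{sc}(a) again. We obtain
\begin{equation}\label{macro}
|\Phi_N|\le e^{-N(g(z)-o(1))}\quad\text{locally uniformly in }\operatorname{Im}z>0 .
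\end{equation}

Fix $\eta>0$. In the strip $1\le\operatorname{Im}\zeta\le\eta N$, the function $\log(|\Phi_N|/C_0)$ is subharmonic and nonpositive. Consider the segment $|\operatorname{Re}\zeta|\le\sqrt\eta\,N$ of the upper edge. By \eqref{macro} and Lemma \ref{eq}(a), for large $N$ the function is at most $-\eta N(\pi\kappa(E)-\epsilon_\eta)$ on this segment, where $\epsilon_\eta\to0$ as $\eta\downarrow0$. By the Poisson kernel of the strip, the harmonic measure of the segment at a fixed $\zeta$ is asymptotic to
\[
\frac{\operatorname{Im}\zeta-1}{\eta N}\,\tanh\frac{\pi}{2\sqrt\eta}.
\]
Let $N\to\infty$ and then $\eta\downarrow0$. Using complex conjugation for the lower half plane, we get
\begin{equation}\label{decay}
|\Phi(\zeta)|\le C_0\,e^{-\pi\kappa(E)(|\operatorname{Im}\zeta|-1)}\qquad(|\operatorname{Im}\zeta|\ge1).
\end{equation}

Let $f$ have a smooth Fourier transform supported in $[-\tau,\tau]$, where $\tau<\pi\kappa(E)$. For $Y\ge1$, Cauchy's formula applied term by term gives
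\[
\sum_iw_ic_if(y_i)=\frac1{2\pi i}\Big(\int_{\R-iY}-\int_{\R+iY}\Big)f(\zeta)\Phi(\zeta)\,d\zeta .
\]
Since $\int|f(x\pm iY)|\,dx\le C(1+Y)^2e^{\tau Y}$, the right side tends to zero as $Y\to\infty$ by \eqref{decay}. Such $f$ are dense in $PW$, so $c\in H$.

\emph{Step 2: the diagonal entries converge.} Apply Step 1 to $\Pi_Ne_i/\|\Pi_Ne_i\|$, when it is defined. Its $i$th entry is $(\Pi_N)_{ii}^{1/2}$, while every $c\in H$ with $\|c\|\le1$ has $c_i\le\Pi_{ii}^{1/2}$. Thus
\begin{equation}\label{usc}
\limsup_N(\Pi_N)_{ii}\le\Pi_{ii}\qquad\text{for every }i .
\end{equation}
For a positive integer $R$, let $X_N=\sum_{|y_i^N|\le R}(\Pi_N)_{ii}$ and $X=\sum_{|y_i|\le R}\Pi_{ii}$. Appendix \ref{traces} shows that
\begin{equation}\label{count}
\lim_N\Ex X_N=\frac{2R}{|J|}\int_J(\sigma-\kappa)=\Ex X .
\end{equation}
In particular $\Ex X>0$. The $X_N$ are uniformly integrable, as $0\le X_N\le\xi_N([-R,R])$. Also $\limsup X_N\le X$ almost surely. With \eqref{count} this gives $X_N\to X$ in $L^1$. Along a subsequence the convergence is almost sure for all $R$. By \eqref{usc}, $(\Pi_N)_{ii}\to\Pi_{ii}$ for every $i$.

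\emph{Step 3: strong convergence.} Any weak limit $c$ of $\Pi_Ne_i$ lies in $H$, and satisfies $c_i=\Pi_{ii}$ and $\|c\|^2\le\Pi_{ii}$. Hence
\[
\|c-\Pi e_i\|^2=\|c\|^2-2c_i+\Pi_{ii}\le0 .
\]
So $\Pi_Ne_i\to\Pi e_i$ weakly. The norms converge as well, which proves strong convergence.
\end{proof}

\subsection{Comparing the two gases.}\label{compare}

\emph{A localizing polynomial.} Fix $0<\theta<(\gamma-\alpha)/6$. Choose odd integers $n$ with $n/N\to\theta$, and let $T_n$ be the Chebyshev polynomial. Define
\begin{equation}\label{loc}
L(y)=\Big(\frac{T_n(x)}{nx}\Big)^2,\qquad x=\frac y{4KN}.
\end{equation}
For large $N$, $3\deg L<m-\alpha N$. We have $T_n(x)=\pm\sin(n\arcsin x)$. Thus $L$ converges locally uniformly in $\C$ to $L_\infty(y)=(\sin\tau y/\tau y)^2$, where now $\tau=\theta/4K$. Since $|T_n|\le1$ and $|T_n'|\le2n$ on $[-\frac12,\frac12]$,
\begin{equation}\label{Lbound}
|L(y)|+|L'(y)|\le C\omega(y)\qquad(|y|\le2KN).
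\end{equation}
For $\ell=1,2,3$ and $c\in H_N$, formula \eqref{leib} gives
\begin{equation}\label{force}
\Lambda(L^\ell Wc)=\langle\Pi_Nr_\ell^N,c\rangle,\qquad r_\ell^N=-\sum_j\big(L_j^\ell\,t_j+(L^\ell)_j'\,w_je_j\big).
\end{equation}
When all $|y_j|\le2KN$ we have $\|r_\ell^N\|\le CM_N$. By \eqref{dom}, $r_\ell^N$ converges in norm to a vector $r_\ell$ determined by $\xi$.

\emph{Test fields.} Let $\chi$ be a smooth cutoff, equal to $1$ near $[-K,K]$ and supported in $[-K-1,K+1]$. Take smooth compactly supported functions $\psi,\varphi,\varphi_1,\dots,\varphi_r$, and set
\[
\Psi_N=\psi\Big(E,M_N,\sum_i\varphi_1(y_i),\dots,\sum_i\varphi_r(y_i)\Big)\prod_i\chi(\lambda_i),
\]
\[
b=(\varphi(y_i))_i,\qquad c=\Psi_N\Pi_Nb,\qquad u=Wc .
\]
Constants below may depend on these functions, but not on $N$. On the support of $\Psi_N$ we have $M_N\le C$ and $|y_i|\le2KN$. Moreover,
\[
w_j\partial_jc=w_j(\partial_j\Psi_N)\Pi_Nb+\Psi_N(w_j\partial_j\Pi_N)b+\Psi_Nw_j\varphi'(y_j)\Pi_Ne_j .
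\]
By \eqref{Abound}, $\|c\|+\|w_j\partial_jc\|\le C$. By \eqref{dPi} and Proposition \ref{locality}, $c$ and each $w_j\partial_jc$ converge in norm to functions of $(E,\xi)$. Now
\[
\dv(L^\ell u)=\sum_j\Big[(L^\ell)_j'w_jc_j+L_j^\ell(\partial_jw_j)c_j+L_j^\ell w_j\partial_jc_j\Big].
\]
The $j$th term is bounded by $C\omega(y_j)$ and vanishes off the support of $\Psi_N$. So the divergence is uniformly bounded, and by \eqref{dom} it converges to a function $d_\ell(E,\xi)$.

For the potential term, note that $v=L^\ell u$ satisfies $\sum_iv_i=0$. Hence
\[
\Big|\sum_iv_iV_N'(\lambda_i)\Big|\le C\sum_{|\lambda_i|\le K+1}w_i\,\omega(y_i)\,|V_N'(E+y_i/N)-V_N'(E)| .
\]
This tends to zero uniformly, because the $V_N'$ are locally bounded and equicontinuous, and unit intervals have weight at most $2$. In particular $D(L^\ell u)$ is uniformly bounded.

\emph{First integration by parts.} The field $L^\ell u$ has values in $\A_k\cap\A_{k'}$. Lemma \ref{ibp} and bounded convergence give
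\begin{equation}\label{limitDS}
\Ex\,d_\ell+\beta\,\Ex\big[\Psi\,\langle\Pi r_\ell,b\rangle\big]=0,
\end{equation}
where $\Psi=\psi(E,M,\sum_i\varphi_1(y_i),\dots)$. Both expectations depend only on the law of $(E,\xi)$. The second gas therefore gives \eqref{limitDS} with $\beta'$ in place of $\beta$.

Suppose that $\beta\ne\beta'$. Then $\Ex[\Psi\langle\Pi r_\ell,b\rangle]=0$ for all test functions. The variable $\langle\Pi r_\ell,b\rangle$ is bounded wherever $M$ is bounded, and the possible arguments of $\psi$ generate the $\sigma$-field of $(E,\xi)$. So this variable vanishes almost surely. Since $\xi$ is simple, a countable family of functions $\varphi$ isolates each of its points. Thus
\begin{equation}\label{zero}
\Pi r_\ell=0\quad\text{almost surely},\qquad\ell=1,2,3 .
\end{equation}

\emph{Second integration by parts.} Return to the first gas. Let $\epsilon_N=\max_\ell\|\Pi_Nr_\ell^N\|$ on the support of $\Psi_N$, and $\epsilon_N=0$ elsewhere. These variables are uniformly bounded, and $\Ex\,\epsilon_N\to0$ by \eqref{zero}. The vectors of Lemma \ref{secondvar} satisfy
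\[
W^{-1}u^{(\ell)}=\sum_jL_j^\ell c_j\,(w_j\partial_jc-w_jA_jc)\in H_N ,
\]
and the norm of this sum is at most $C$. By \eqref{force},
\begin{equation}\label{small}
|\Lambda(L^2u)|+|\Lambda(L^3u)|+|\Lambda(L^2u^{(2)})|+|\Lambda(L^3u^{(1)})|\le C\epsilon_N .
\end{equation}

Let $v=L^\ell u$ and $\hat v=L^{4-\ell}u$, with $\ell=1,2$. For fixed $N$, the $i$th entries of $v$, $\hat v$ and $\partial_v\hat v$ are $O(w_i)$. So \eqref{dLambda} is bounded, and Lemma \ref{ibp} applies to the field $\Lambda(\hat v)v$. It gives
\[
\Ex\,\partial_v\Lambda(\hat v)=-\Ex[\Lambda(\hat v)D(v)]\longrightarrow0 .
\]
Take expectations in \eqref{key} and use \eqref{small}. We find that $\Ex\sum_i(u_iL_iL_i')^2\to0$. By Fatou's lemma, almost surely
\[
\Psi\,w_i\,(\Pi b)_i\,L_\infty(y_i)L_\infty'(y_i)=0\qquad\text{for every }i .
\]
By stationarity, $\xi$ almost surely avoids the countably many zeros of $L_\infty L_\infty'$. Also $w_i>0$. Varying $\psi$ and $\varphi$ over countable families gives $\Pi=0$ almost surely. This contradicts Proposition \ref{locality} and proves Theorem \ref{lower}. \qed

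\section{Scope of the results.}\label{scope}

\subsection{Failure of universality below the threshold.}

Theorem \ref{lower} cannot be strengthened to say that the local limit is $\Sine_\beta$.

\begin{Proposition}\label{nonuniv}
For every $0<\alpha<1$ there is a semicircular $(2,\lceil\alpha N\rceil)$-gas with the following properties. Its local limit is Poisson on every interval in $\{a_\alpha<|x|<2\}$. On an interval in $(-a_\alpha,a_\alpha)$, no subsequential local limit is $\Sine_{\beta'}$ for any $\beta'\ge0$.
\end{Proposition}

\begin{proof}
Apply Theorem \ref{upper} to the independent levels of Section \ref{model}. This gives the first claim. Theorem \ref{lower}, on a subinterval and with a slightly larger $\alpha$, excludes $\beta'\ne2$.

To exclude $\beta'=2$, take $L$ as in \eqref{loc} with $2\theta<\alpha$. The sum $\sum_iL(y_i)$ depends only on $E$ and the first $k$ traces, so it is the same for $\lambda$ and $\tilde\lambda$. By \eqref{Lbound} and the tail bound in \eqref{means}, it passes to local limits in law. Hence $\int L_\infty\,d\xi$ has the same law as for the Poisson limit. For $\Sine_2$ its mean given $E$ would be unchanged, but its variance given $E$ would be smaller by
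\[
\iint L_\infty(x)L_\infty(y)\,\frac{\sin^2(\pi\sigma(E)(x-y))}{\pi^2(x-y)^2}\,dx\,dy>0 .
\]
The second moments would then differ.
\end{proof}

\subsection{The role of the logarithmic energy.}

The last condition in \eqref{semi} cannot be dropped from Theorem \ref{lower}. Take a $\beta'$-Hermite spectrum and a short interval $J$ about $0$. Keep the levels in $J$, and round the others to the grid $N^{-1/2}\mathbb Z$. The result has $n=N\int_J\sigma+o(N)$ distinct points.

Such a spectrum is determined by its first $2n$ power sums. Indeed, summing the square of the polynomial that vanishes at these $n$ points identifies the support, and a Vandermonde system then gives the multiplicities.

Now add independent uniform noise, so that the spectrum has a jpd. Apply \eqref{resample} with $k=\lceil\alpha N\rceil$, where $\alpha>2\int_J\sigma$. By compactness, the noise can be chosen so small for each $N$ that resampling moves every level by less than $e^{-N}$, with probability tending to one. The new gas is bounded, obeys the semicircle law and has local limit $\Sine_{\beta'}$ on $J$. By shortening $J$ we can make $\alpha$ as small as we please.

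\subsection{Remaining questions.}

Our results concern the leading order of $k$, and statistics averaged over a fixed interval. They do not give the width of the transition at $\pm a_\alpha$, or the number of traces needed at one prescribed energy without averaging. We have also not identified the intermediate processes of Proposition \ref{nonuniv}.

\section{Conclusions.}\label{concl}

Table \ref{tab} collects the results for semicircular invariant ensembles of the form \eqref{gas}.

\begin{table}[htb]
\centering
\begin{tabular}{|c|c|l|}
\hline
\textbf{Traces} & \textbf{Energies} & \textbf{Twinning between symmetry classes}\\
\hline\hline
$N$ & all & Possible for the exact jpd \cite{VM}\\
\hline
$N-o(N)$ & $|E|<2$ & Possible for local limits (Corollary \ref{cor})\\
\hline
$\alpha N$ & $2\sqrt{1-\alpha}<|E|<2$ & Possible for local limits (Theorem \ref{upper})\\
\hline
$\alpha N$ & $|E|<2\sqrt{1-\alpha}$ & Impossible for regular local limits (Theorem \ref{lower})\\
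\hline
\end{tabular}
\caption{Local limits are averaged over an interval in the stated range.}\label{tab}
\end{table}

For this class of ensembles we draw two conclusions.
\begin{enumerate}
\item If the index is to be changed throughout the bulk, the interaction of Vivo and Majumdar uses the optimal number of traces up to $o(N)$.
\item A fraction $\alpha$ of the traces is enough to change the index where $|E|>2\sqrt{1-\alpha}$. Where $|E|<2\sqrt{1-\alpha}$ it can deform the statistics, but a regular local limit still determines the symmetry class.
\end{enumerate}

\appendix

\section{Logarithmic potentials.}\label{pot}

\begin{proof}[Proof of Lemma \ref{eq}]
(a) The measure $\mu=\sigma-\kappa_\alpha$ is a semicircle of radius $a_\alpha$ and mass $1-\alpha$. Its potential is continuous, and even on $\R$. For $x\ge0$ its derivative is $\frac12\big(x-\sqrt{(x^2-a_\alpha^2)_+}\big)$. The same formula with radius $2$ holds for $U$. Hence
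\[
g_\alpha'(x)=\tfrac12\Big(\sqrt{(x^2-a_\alpha^2)_+}-\sqrt{(x^2-4)_+}\Big)\qquad(x\ge0),
\]
which gives the claims on $\R$. Also, $\partial_\eta g_\alpha(x+i\eta)$ is $\pi$ times the Poisson integral of the continuous function $\kappa_\alpha$. Integrating from $\eta=0$ gives the limit.

(b) We have
\[
I(\nu)-I(\kappa_\alpha)=2\int g_\alpha\,d(\nu-\kappa_\alpha)+I(\nu-\kappa_\alpha).
\]
The integral is nonpositive, because $g_\alpha=0$ on $B_\alpha$, while $g_\alpha>0$ and $\nu\le\sigma=\kappa_\alpha$ outside it. The last term is negative unless $\nu=\kappa_\alpha$. This is the strict negativity of $I$ on nonzero compactly supported signed measures of mass zero and finite energy \cite[Lemma I.1.8]{ST}.

(c) The function $U-g_\alpha$ equals $U^\mu$ plus a constant. So $\log|q|-N(U-g_\alpha)$ is subharmonic off $B_\alpha$ and bounded above at infinity. The maximum principle gives the claim. This is the weighted Bernstein--Walsh argument \cite[Section III.2]{ST}.
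\end{proof}

\begin{proof}[Proof of Lemma \ref{sc}]
Write $\log|t|=\log\max(|t|,\epsilon)-\log_+(\epsilon/|t|)$. By weak convergence and equicontinuity,
\[
\frac1N\sum_j\log\max(|z-\lambda_j|,\epsilon)\longrightarrow U_\epsilon(z):=\int\log\max(|z-x|,\epsilon)\,\sigma(x)\,dx
\]
locally uniformly. By Dini's theorem, $U_\epsilon\downarrow U$ locally uniformly. The truncation only increases the sum, and it has no effect when $|\operatorname{Im}z|\ge\epsilon$. This proves (a).

By the energy condition, the normalized sum in (b) tends to $\int U_\epsilon\,d\sigma-I(\sigma)$, which vanishes as $\epsilon\downarrow0$. For (c), apply the same decomposition to $\log|p'(\lambda_i)|=\sum_{j\ne i}\log|\lambda_i-\lambda_j|$ and use (b).
\end{proof}

\section{Traces of the two projections.}\label{traces}

We prove the two equalities in \eqref{count}.

\emph{Finite $N$.} Fix a deterministic semicircular sequence. With the levels labelled $1,\dots,N$, neither $w_i$ nor $\Pi_N$ depends on $E$. The matrix $1-\Pi_N$ projects onto the columns of $(w_i\lambda_i^l)_{i\le N,\,0\le l<m}$. By the Cauchy--Binet formula, $1-(\Pi_N)_{ii}$ is the probability that $i$ belongs to a random $m$-element set $\mathcal S$ drawn with weight
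\begin{equation}\label{subset}
\Delta(\lambda_{\mathcal S})^2\prod_{i\in\mathcal S}w_i^2 .
\end{equation}
For every $\epsilon>0$,
\[
0\le\sum_i\log\frac1{w_i}\le N^2\log\big(1+(N\epsilon)^{-2}\big)+2\sum_{i\ne j}\log_+\frac\epsilon{|\lambda_i-\lambda_j|}.
\]
By Lemma \ref{sc}(b), $\sum_i\log(1/w_i)=o(N^2)$. If $N^{-1}\sum_{i\in\mathcal S}\delta_{\lambda_i}\to\nu$ along a sequence of sets, the same lemma shows that \eqref{subset} equals $e^{N^2(I(\nu)+o(1))}$.

Every such $\nu$ has mass $\gamma$ and satisfies $\nu\le\sigma$. The measure $\kappa$ occurs, as one sees by selecting the right number of levels from each interval of a slowly refined partition. There are at most $2^N$ sets. By compactness and Lemma \ref{eq}(b), the random measure $N^{-1}\sum_{i\in\mathcal S}\delta_{\lambda_i}$ converges in probability to $\kappa$. Taking its mean, we obtain
\[
\frac1N\sum_i(\Pi_N)_{ii}\,\delta_{\lambda_i}\longrightarrow\sigma-\kappa .
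\]
For a semicircular gas this holds in probability. Averaging over $E$ and using bounded convergence,
\[
\Ex X_N=\frac1{|J|}\,\Ex\sum_i(\Pi_N)_{ii}\,\Big|J\cap\big[\lambda_i-\tfrac RN,\lambda_i+\tfrac RN\big]\Big|\longrightarrow\frac{2R}{|J|}\int_J(\sigma-\kappa).
\]

\emph{The limit.} Condition on $E$. We first check that $S$ is injective. A nonzero $f\in PW$ is entire, with $|f(\zeta)|\le Ce^{\pi\kappa(E)|\operatorname{Im}\zeta|}$. Let $n_f(t)$ count its zeros in $|\zeta|\le t$. Jensen's formula gives
\[
\int_1^Tn_f(t)\,\frac{dt}t\le2\kappa(E)T+O(1).
\]
If $f$ vanished on $\xi$, regularity would make the left side at least $(2\sigma(E)-o(1))T$. Since $\kappa(E)<\sigma(E)$, this is impossible.

In the polar decomposition $S=Q|S|$, the operator $Q$ is therefore an isometry, and $QQ^*=1-\Pi$. Put $f_i=Q^*e_i\in PW$. The reproducing kernel $k_x$ of $PW$ has squared norm $\kappa(E)$. Thus
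\[
\int|f_i(x)|^2dx=1-\Pi_{ii},\qquad\sum_i|f_i(x)|^2=\|Qk_x\|^2=\kappa(E).
\]
The construction commutes with translations of $\xi$. It is measurable, since $Q$ is the strong limit of $S(S^*S+\epsilon)^{-1/2}$ as $\epsilon\downarrow0$. We can therefore use the mass transport principle. By stationarity, for each integer $l$,
\[
\Ex\Big[\sum_{y_i\in[0,1)}\int_l^{l+1}|f_i|^2\ \Big|\ E\Big]=\Ex\Big[\sum_{y_i\in[-l,1-l)}\int_0^1|f_i|^2\ \Big|\ E\Big].
\]
Summing over $l$ shows that $\sum_{y_i\in[0,1)}(1-\Pi_{ii})$ has conditional mean $\kappa(E)$. The conditional intensity of $\xi$ is $\sigma(E)$. Hence $\Ex[X\mid E]=2R(\sigma(E)-\kappa(E))$, which completes the proof of \eqref{count}.

\begin{thebibliography}{99}

\bibitem{VM} P. Vivo and S. N. Majumdar, On invariant $2\times2$ $\beta$-ensembles of random matrices, Physica A 387 (2008); arXiv:0706.2476.

\bibitem{DE} I. Dumitriu and A. Edelman, Matrix models for beta ensembles, J. Math. Phys. 43 (2002).

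\bibitem{VV} B. Valk\'o and B. Vir\'ag, Continuum limits of random matrices and the Brownian carousel, Invent. Math. 177 (2009).

\bibitem{ABG} R. Allez, J.-P. Bouchaud and A. Guionnet, Invariant beta ensembles and the Gauss--Wigner crossover, Phys. Rev. Lett. 109 (2012).

\bibitem{BEY} P. Bourgade, L. Erd\H{o}s and H.-T. Yau, Universality of general $\beta$-ensembles, Duke Math. J. 163 (2014); arXiv:1104.2272.

\bibitem{GV} F. G\"otze and M. Venker, Local universality of repulsive particle systems and random matrices, Ann. Probab. 42 (2014); arXiv:1205.0671.

\bibitem{Ven} M. Venker, Particle systems with repulsion exponent $\beta$ and random matrices, Electron. Commun. Probab. 18 (2013); arXiv:1209.3178.

\bibitem{DHLM} D. Dereudre, A. Hardy, T. Lebl\'e and M. Ma\"{\i}da, DLR equations and rigidity for the Sine-beta process, Comm. Pure Appl. Math. 74 (2021).

\bibitem{CL} S. Chabredier and T. Lebl\'e, DLR variational principle for the one-dimensional log-gas and another proof of existence of $\Sine_\beta$, arXiv:2611.19271.

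\bibitem{AGZ} G. W. Anderson, A. Guionnet and O. Zeitouni, \emph{An Introduction to Random Matrices}, Cambridge University Press, 2010.

\bibitem{ST} E. B. Saff and V. Totik, \emph{Logarithmic Potentials with External Fields}, Springer, 1997.

\bibitem{NV} J. Najnudel and B. Vir\'ag, Uniform point variance bounds in classical beta ensembles, arXiv:1904.00858.

\bibitem{Rak} E. A. Rakhmanov, Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable, Sb. Math. 187 (1996).

\bibitem{DS} P. D. Dragnev and E. B. Saff, Constrained energy problems with applications to orthogonal polynomials of a discrete variable, J. Anal. Math. 72 (1997).

\bibitem{Kui} A. B. J. Kuijlaars, Which eigenvalues are found by the Lanczos method?, SIAM J. Matrix Anal. Appl. 22 (2000).

\bibitem{AOSS} N. Anari, S. Oveis Gharan, A. Saberi and N. Srivastava, Approximating the largest root and applications to interlacing families, arXiv:1704.03892.

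\bibitem{Bec} B. Beckermann, On a conjecture of E. A. Rakhmanov, Constr. Approx. 16 (2000).

\bibitem{Lan} H. J. Landau, Necessary density conditions for sampling and interpolation of certain entire functions, Acta Math. 117 (1967).

\bibitem{Tot} V. Totik, Asymptotics for Christoffel functions for general measures on the real line, J. Anal. Math. 81 (2000).

\end{thebibliography}

\end{document}
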